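# The Exact Fairness–Exploitability Frontier for Resource Allocation with Private Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier that divides resources without charging for them must trade fairness against manipulability. Recent work learns this trade-off from data, in a model where agents report their values and also their *demands*, the quantities beyond which a resource is useless to them (Zeng et al., 2025). We ask what the best possible trade-off is, and how much the privacy of demands costs. Suppose that a misreport may raise an agent's utility by a factor of at most $1+\epsilon$, where $\epsilon\in[0,1]$. With one demand per resource, the largest fraction of her proportionally fair (PF) utility that a deterministic mechanism can guarantee to every agent is exactly $\epsilon$. In particular, the $1/e$ guarantee that truthful mechanisms provide without demands (Cole et al., 2013) disappears.

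If each agent instead has one demand shared by all resources, the frontier is discontinuous. It equals $\epsilon$ for $\epsilon\ge 1/3$, and it equals zero for every $\epsilon<1/3$. The same is true for arbitrary concave utilities. We also determine the frontier without demands, which closes a gap left by Bei et al. (2023). Each frontier is attained by an explicit mechanism that withholds part of the PF allocation.

## 1 Introduction

Allocation mechanisms without money rely on reports that agents are free to distort. The proportional fairness (PF) mechanism maximizes Nash social welfare (NSW), but it can be manipulated. Zeng et al. (2025) therefore fix a tolerance on *exploitability*, the gain from the best misreport, and train a regularized PF mechanism under that constraint. Their truthful baseline is the Partial Allocation (PA) mechanism of Cole et al. (2013).

The trade-off available to the supplier depends on (i) how fairness is measured, (ii) how exploitability is measured, and (iii) what the agents report.

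For (i), we use the benchmark of Cole et al. (2013): every agent should receive a fraction $\alpha$ of her PF utility. For (ii), we bound the gain from misreporting by a fraction $\epsilon$ of the truthful utility.

Our subject is (iii). The theory of PA assumes homogeneous utilities, whereas the agents of Zeng et al. (2025) become satiated at privately known demands. A mechanism without money enforces honesty by withholding resources, and an agent who inflates her demand can arrange to forfeit only what she never wanted. We determine exactly what this costs. Our **main contributions** are as follows.

- **Per-resource demands.** The optimal guarantee is $\alpha=\epsilon$. With $N$ agents and at least as many resources, it is $\Theta(\epsilon+1/N)$. Truthful mechanisms therefore improve on the guarantee of equal division by at most a constant factor.

- **A threshold at $\epsilon=1/3$.** Suppose that the demand limits the total amount consumed, as for a job that needs a fixed number of hours on any of several GPU types. Then no positive guarantee exists for $\epsilon<1/3$, while $\alpha=\epsilon$ is achievable and optimal for $\epsilon\ge1/3$. General concave utilities have the same frontier.

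- **No demands.** For linear utilities the optimal guarantee is $\inf_{k\ge1}\big((1+\epsilon)k/(k+1)\big)^k$. Our mechanism improves on that of Bei et al. (2023) for every $0<\epsilon<1$.

### 1.1 Related Work

**Truthful allocation without payment:** Cole et al. (2013) prove that PA is truthful and has $\alpha=1/e$ for homogeneous utilities. They also show that no truthful mechanism beats $1/2$ as the number of agents grows. In that proof, each agent has a favorite item and can imitate an agent who values all items equally. Our impossibility proofs build on this idea, and two of them chain many such imitations together. For a single resource with private demands, the uniform rule is truthful and efficient (Sprumont, 1991). Abebe et al. (2020) study per-agent guarantees in matching markets, where the total demand is publicly known to be one.

**Approximate incentive compatibility:** The smallest valid factor $1+\epsilon$ is known as the incentive ratio. For PF it is at most $2$ in linear markets (Chen et al., 2012), in cake cutting (Bei et al., 2023), and in matching markets (Tröbst and Vazirani, 2024). The closest work to ours is Bei et al. (2023). For linear utilities, they interpolate between PF and PA to obtain $\alpha=((1+\epsilon)/2)^{1/\ln 2}$, and they prove $\alpha\le(1+\epsilon)/2$. They also observe that deterministic PA is manipulable in cake cutting. Zeng et al. (2023; 2025) explore the trade-off empirically in the model with demands.

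**Non-homogeneous utilities:** Brânzei et al. (2017) bound the NSW of equilibria of non-truthful mechanisms under concave utilities. Garg et al. (2025) compare PF with competitive equilibrium and prove a substitutes property of separable utilities. Our Lemma 2 is a monotonicity statement in the same spirit, which we prove directly.

**Organization.** Section 2 gives the model and the main theorem. Section 3 presents the mechanisms, and Section 4 the matching impossibility results. Section 5 compares the frontiers with earlier bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries & Problem Formulation

There are $N$ agents with fixed weights $w_i>0$, and $M$ divisible resources with budgets $b_m>0$. An allocation $a=(a_1,\dots,a_N)$ is feasible if $a_i\in\mathbb R_+^M$ and $\sum_i a_i\le b$.

The class $\mathcal U_{\rm conc}$ contains all continuous, concave, nondecreasing utilities with $u(0)=0$ and $u(b)>0$. We consider four subclasses, in which the values $v$ and demands $x$ are nonnegative.

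| Class | Description | $u(y)$ |
|---|---|---|
| $\mathcal U_{\rm lin}$ | no demands | $v^\top y$ |
| $\mathcal U_{\rm cap}$ | per-resource demands | $\sum_m v_m\min\{y_m,x_m\}$ |
| $\mathcal U_{\rm sep}$ | separable concave | $\sum_m u_m(y_m)$ |
| $\mathcal U_{\rm tot}$ | one total demand | $\max\{v^\top y':0\le y'\le y,\ \sum_m y'_m\le x\}$ |

The utilities of Zeng et al. (2025) have the form $\mathcal U_{\rm cap}$. A *mechanism* $f$ on a class maps each profile $u=(u_1,\dots,u_N)$ from that class to a feasible allocation. Mechanisms are deterministic unless stated otherwise.

The PF mechanism returns a feasible allocation $a^\star$ that maximizes $\sum_i w_i\log u_i(a_i)$, with ties broken by any fixed rule. The utilities $u_i^\star=u_i(a_i^\star)$ are positive. They are also unique, because the logarithm is strictly concave.

**Definition 1 (Fairness).** A mechanism $f$ is *$\alpha$-fair* if $u_i(f_i(u))\ge\alpha u_i^\star$ for every profile $u$ and agent $i$.

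An $\alpha$-fair mechanism also obtains an $\alpha$ fraction of the optimal NSW, when NSW is normalized as a weighted geometric mean.

**Definition 2 (Exploitability).** Let
$$\mathbf{expl}_i(f,u)=\sup_{u_i'}u_i\big(f_i(u_i',u_{-i})\big)-u_i\big(f_i(u)\big),$$
where $u_i'$ ranges over the class. A mechanism $f$ is *$\epsilon$-exploitable* if $\mathbf{expl}_i(f,u)\le\epsilon\,u_i(f_i(u))$ for every $u$ and $i$. It is *truthful* if this holds with $\epsilon=0$.

### 2.1 PA Mechanism Is Exploitable Through Demands

With unit weights, PA scales $a_i^\star$ by the product of the other agents' PF utilities, divided by the same product in the absence of agent $i$. Zeng et al. (2025, Appendix A and Table 1) treat PA as truthful on $\mathcal U_{\rm cap}$. The following example shows that it is not.

Take one unit of one resource and two agents with value $1$ and demands $1/4$ and $1$. The PF allocation is $(1/4,3/4)$, so PA gives agent 1 the amount $\frac34\cdot\frac14=\frac3{16}$. If she reports demand $1$, the PF allocation becomes $(1/2,1/2)$. She then receives $\frac12\cdot\frac12=\frac14$, which is her entire demand.

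### 2.2 The Fairness–Exploitability Frontier

For a class $\mathcal U$, let $\alpha_{\mathcal U}(\epsilon)$ be the supremum of the $\alpha$ such that an $\alpha$-fair, $\epsilon$-exploitable mechanism on $\mathcal U$ exists for all $N,M,b,w$.

**Theorem 1.** For every $\epsilon\in[0,1]$,
$$\alpha_{\rm cap}(\epsilon)=\alpha_{\rm sep}(\epsilon)=\epsilon,$$
$$\alpha_{\rm tot}(\epsilon)=\alpha_{\rm conc}(\epsilon)=\begin{cases}0,&\epsilon<1/3,\\ \epsilon,&\epsilon\ge1/3,\end{cases}$$
$$\alpha_{\rm lin}(\epsilon)=\inf_{k\in\{1,2,\dots\}}\Big(\frac{(1+\epsilon)k}{k+1}\Big)^k.$$
Each value is attained by a mechanism, and the impossibility statements hold with unit weights.

Theorem 1 combines Theorem 2 in Section 3 with Theorems 3–5 in Section 4. The value $0$ is attained by allocating nothing.

## 3 Externality-Limited Proportional Fairness

Our mechanisms measure a bundle by the harm that it causes to the other agents, and they limit this harm.

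### 3.1 Externality Cost

Let $W_i(s)\in[-\infty,\infty)$ be the maximum of $\sum_{j\ne i}w_j\log u_j(a_j)$ subject to $\sum_{j\neq i}a_j\le s$. For $0\le y\le b$, define
$$C_i(y)=\frac{W_i(b)-W_i(b-y)}{w_i}\in[0,\infty],\qquad c_i=C_i(a_i^\star).$$
The function $C_i$ does not depend on the report of agent $i$. It is convex because $W_i$ is concave, and $C_i(0)=0$. Hence
$$C_i(ty)\le t\,C_i(y)\quad\text{and}\quad u_i(ty)\ge t\,u_i(y)\qquad\text{for }0<t\le1.\tag{1}$$
In this notation, PA allocates $e^{-c_i}a_i^\star$.

**Lemma 1.** For every profile from $\mathcal U_{\rm conc}$, we have $0\le c_i\le1$ and
$$u_i(y)\le u_i^\star\,\big(1+C_i(y)-c_i\big)\qquad\text{for all }0\le y\le b.\tag{2}$$

The bound $c_i\le1$ is the $1/e$ bound of Cole et al. (2013). Inequality (2) limits the gain from any misreport in terms of the cost of the bundle that it obtains. Separable utilities have a further property.

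**Lemma 2.** Consider a profile from $\mathcal U_{\rm sep}$, and let $0<\epsilon<c_i$. The maximum of $u_i$ over $\{0\le y\le b: C_i(y)\le\epsilon\}$ is attained at some $y\le a_i^\star$.

### 3.2 Mechanisms and Their Guarantees

> **Mechanism: Truncated PF.** Compute $a^\star$. Give each agent $i$ a maximizer of $u_i(y)$ subject to $0\le y\le a_i^\star$ and $C_i(y)\le\epsilon$.

> **Mechanism: Scaled PF**, with schedule $\tau:[0,1]\to(0,1]$. Compute $a^\star$. Give each agent $i$ the bundle $\tau(c_i)\,a_i^\star$.

Both mechanisms allocate sub-bundles of $a^\star$, so they are feasible. Both require $O(N)$ convex programs.

**Theorem 2.** Let $\epsilon\in[0,1]$.

(a) On $\mathcal U_{\rm sep}$, Truncated PF with $\epsilon>0$ is $\epsilon$-fair and $\epsilon$-exploitable.

(b) On $\mathcal U_{\rm conc}$, if $\epsilon\ge1/3$, Scaled PF with $\tau(c)=\epsilon/\max\{c,\epsilon\}$ is $\epsilon$-fair and $\epsilon$-exploitable.

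(c) Put $g_0(s)=1$, $g_k(s)=\big(\frac{1+s/k}{1+\epsilon}\big)^k$ for $k\ge1$, and $G=\sup_{k\ge0}g_k$. On $\mathcal U_{\rm lin}$, Scaled PF with $\tau(c)=G(1-c)/G(1)$ is $\epsilon$-exploitable and $\alpha$-fair, where
$$\alpha=\frac1{G(1)}=\inf_{k\ge1}\Big(\frac{(1+\epsilon)k}{k+1}\Big)^k.$$

**Remark 1.** Lemma 1 also shows that the incentive ratio of PA on $\mathcal U_{\rm cap}$ is exactly $e^{1/e}$. By (1), every PA bundle costs at most $\max_c ce^{-c}=1/e$. The ratio is therefore at most $e^{c_i}(1+1/e-c_i)\le e^{1/e}$.

For tightness we adapt the cake-cutting example of Bei et al. (2023). One resource has budget $N$, agent 1 has demand $h=(1-1/N)^{N-1}$, and the others have demand $N$. Agent 1 receives $h(1-h/N)^{N-1}$ if she is truthful, and $h$ if she reports demand $N$. The ratio tends to $e^{1/e}$.

## 4 Impossibility Results

All weights in this section equal one.

### 4.1 Per-Resource Demands

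An agent who needs only a tiny amount of her most valuable resource loses nothing when part of it is withheld. She can therefore imitate an agent who needs everything. The supplier cannot afford to compensate all such agents for their honesty.

**Theorem 3.** With $N$ agents, $M$ resources of unit budget, and $\epsilon\le1$, every $\alpha$-fair, $\epsilon$-exploitable mechanism on $\mathcal U_{\rm cap}$ satisfies
$$\alpha\le\epsilon+\frac1M+2\sqrt{\frac\alpha N}.$$

Since $2\sqrt{\alpha/N}\le\alpha/2+2/N$, it follows that $\alpha\le2\epsilon+2/M+4/N$. Equal division is truthful and $1/N$-fair. Together with Theorem 2(a), this shows that the optimal guarantee is $\Theta(\epsilon+1/N)$ whenever $M\ge N$.

### 4.2 Total Demand

**Theorem 4.** For $\epsilon\in[0,1]$, we have $\alpha_{\rm tot}(\epsilon)\le\epsilon$. If $\epsilon<1/3$, then $\alpha_{\rm tot}(\epsilon)=0$.

The threshold has the following informal explanation. Suppose that some report obtains a bundle of cost $\delta$. Consider an agent whose PF bundle has value $1$ and cost $c$, and who values the first bundle at $1+\delta-c$, the most that (2) allows. She must receive a fraction $(1+\delta-c)/(1+\epsilon)$ of her PF bundle. Taking $c=(1+\delta)/2$ shows that some report obtains a bundle of cost
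$$\frac{(1+\delta)^2}{4(1+\epsilon)}.$$
This map has a fixed point in $[0,\epsilon]$ exactly when $\epsilon\ge1/3$. For smaller $\epsilon$, repetition pushes the cost above $\epsilon$. An agent with $c=0$ must then receive more than her whole PF bundle. Appendix D builds a market in which every step of this argument is forced.

### 4.3 Linear Utilities

**Theorem 5.** For $\epsilon\in[0,1]$ and every integer $k\ge1$, we have $\alpha_{\rm lin}(\epsilon)\le\big((1+\epsilon)k/(k+1)\big)^k$.

The case $k=1$ is the bound of Bei et al. (2023), and it is the smallest of these bounds when $\epsilon\ge1/8$. As $\epsilon$ decreases to $0$, longer chains of imitations take over, and the frontier descends to the guarantee $1/e$ of PA.

**Remark 2.** Suppose that lotteries are allowed and both definitions are read in expectation. Then all five classes have the frontier $\alpha_{\rm lin}$. To attain it, give agent $i$ the bundle $a_i^\star$ with probability $\tau(c_i)$, and nothing otherwise. The proof of Theorem 2(c) applies unchanged. Conversely, on linear utilities the expected allocation is a deterministic mechanism, so Theorem 5 applies. Bei et al. (2023) use randomization in a similar way to repair PA. This lottery can leave an agent with nothing, in which case its expected log NSW is $-\infty$.

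## 5 Comparison with Existing Bounds

Table 1 evaluates the formulas of Theorem 1.

| $\epsilon$ | No demands: range from Bei et al. (2023) | No demands: exact | Per-resource demands | Total demand |
|---|---|---|---|---|
| 0.02 | [0.379, 0.510] | 0.443 | 0.020 | 0 |
| 0.10 | [0.422, 0.550] | 0.538 | 0.100 | 0 |
| 0.25 | [0.508, 0.625] | 0.625 | 0.250 | 0 |
| 1/3 | [0.557, 0.667] | 0.667 | 0.333 | 0.333 |
| 0.50 | [0.660, 0.750] | 0.750 | 0.500 | 0.500 |
| 1 | 1 | 1 | 1 | 1 |

*Table 1: Optimal fraction of PF utility that can be guaranteed to every agent.*

With per-resource demands, PA guarantees $1/e$ at exploitability $e^{1/e}-1\approx0.445$. Theorem 2 gives the same guarantee at exploitability $1/e\approx0.368$, and Theorem 3 shows that no smaller value is possible.

## 6 Conclusion

We determined how much fairness a given tolerance on exploitability can buy. Without demands, a constant guarantee is available at zero tolerance. With per-resource demands, the guarantee equals the tolerance. With a total demand, no positive guarantee is available until the tolerance reaches $1/3$.

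Our impossibility results concern worst-case guarantees to every agent. They use zero values and widely varying parameters, and Theorems 4 and 5 use very large markets. They do not exclude better guarantees for aggregate NSW, or better average performance on a particular distribution, which is what learned mechanisms optimize. We have not determined the exact frontier for aggregate NSW.

---

Throughout the appendix, $\rho=1+\epsilon$.

## A Proofs of Lemmas 1 and 2

We use the following first-order principle.

**(FO)** Suppose that a feasible allocation $a$ maximizes $H(u_1(a_1),\dots,u_N(a_N))$, where $H$ is nondecreasing and is differentiable with gradient $\beta$ at that utility vector. Then $a$ also maximizes $\sum_j\beta_ju_j(a_j)$.

To see this, take any feasible $a'$. By concavity, $(1-\theta)a+\theta a'$ gives agent $j$ at least $(1-\theta)u_j(a_j)+\theta u_j(a'_j)$. Now differentiate $H$ along these lower bounds at $\theta=0$.

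### A.1 Proof of Lemma 1

The bundle $a_i^\star$ maximizes $\log u_i(y)-C_i(y)$, and $c_i$ is finite and nonnegative. Inequality (2) is trivial if $C_i(y)=\infty$. Otherwise, compare $a_i^\star$ with $(1-\theta)a_i^\star+\theta y$. Concavity of $u_i$ and convexity of $C_i$ give
$$\log\big((1-\theta)u_i^\star+\theta u_i(y)\big)-(1-\theta)c_i-\theta C_i(y)\le\log u_i^\star-c_i.$$
Differentiating at $\theta=0$ yields $u_i(y)/u_i^\star-1\le C_i(y)-c_i$, which is (2). Taking $y=0$ gives $c_i\le1$. ∎

### A.2 Proof of Lemma 2

**Step 1: supporting weights.** The set $\{0\le y\le b:C_i(y)\le\epsilon\}$ is compact, since it is a projection of a compact set of allocations. Let $\hat y$ maximize $u_i$ on it.

Since $C_i(0)<\epsilon$, Slater's condition gives $\kappa\ge0$ such that $\hat y$ maximizes $u_i-\kappa C_i$ on $\{C_i<\infty\}$. Comparing $\hat y$ with $a_i^\star$ and then applying (2), we get
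$$\kappa\,(c_i-C_i(\hat y))\ge u_i^\star-u_i(\hat y)\ge u_i^\star\,(c_i-C_i(\hat y)).$$
Because $C_i(\hat y)\le\epsilon<c_i$, it follows that $\kappa\ge u_i^\star>0$.

Extend $\hat y$ to an allocation $\hat a$ that attains $W_i(b-\hat y)$, and write $\hat u_j=u_j(\hat a_j)$. Then $\hat a$ maximizes
$$\frac{w_i}{\kappa}u_i(a_i)+\sum_{j\ne i}w_j\log u_j(a_j).$$
By (FO), $\hat a$ maximizes $\sum_j\hat\beta_ju_j$, where $\hat\beta_i=w_i/\kappa$ and $\hat\beta_j=w_j/\hat u_j$ for $j\ne i$. Likewise, $a^\star$ maximizes $\sum_j\beta_ju_j$, where $\beta_j=w_j/u_j^\star$. The ratios $r_j=\hat\beta_j/\beta_j$ satisfy
$$r_i\le1,\qquad r_j=u_j^\star/\hat u_j\quad(j\ne i).$$

Among the feasible allocations that give every agent $j$ at least $\hat u_j$, choose one closest to $a^\star$ in $\ell_1$ distance, and rename it $\hat a$. It still maximizes $\sum_j\hat\beta_ju_j$, and its utilities are exactly $\hat u_j$ because the weights are positive. Thus $C_i(\hat a_i)\le\epsilon$ and $u_i(\hat a_i)=u_i(\hat y)$. It remains to show that $\hat a_i\le a_i^\star$.

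**Step 2: exchanges.** Write $u_j(y)=\sum_m u_{jm}(y_m)$. Say that $j$ *gains* $m$ if $\hat a_{jm}>a^\star_{jm}$, and *loses* $m$ if $\hat a_{jm}<a^\star_{jm}$. In either case, let $\sigma_{jm}\ge0$ be the slope of the chord of $u_{jm}$ between these two quantities. We record three facts.

(i) *If $j$ gains $m$, then $\sigma_{jm}>0$ and some agent loses $m$.* If $\sigma_{jm}=0$, lowering $\hat a_{jm}$ to $a^\star_{jm}$ preserves all utilities and reduces the distance. If nobody loses $m$, raising $a^\star_{jm}$ to $\hat a_{jm}$ is feasible and improves on $a^\star$.

(ii) *If $j$ gains $m$ and $l$ loses $m$, then $\sigma_{lm}>0$ and $r_l\le r_j$. If moreover $r_l=r_j$, then $\beta_j\sigma_{jm}=\beta_l\sigma_{lm}$.* Transfer a small amount of $m$ from $l$ to $j$ at $a^\star$, and from $j$ to $l$ at $\hat a$. Concave functions lie above their chords, so the optimality of the two allocations gives
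$$\beta_j\sigma_{jm}\le\beta_l\sigma_{lm},\qquad r_l\beta_l\sigma_{lm}\le r_j\beta_j\sigma_{jm}.$$
All three claims follow, since $\sigma_{jm}>0$.

(iii) *If $l\ne i$ has $r_l\le1$ and loses some $m$ with $\sigma_{lm}>0$, then $l$ gains some resource.* This holds because $\hat u_l\ge u_l^\star$.

**Step 3: cancelling a cycle.** Suppose that $i$ gains some resource. By (i)–(iii), there is an infinite sequence of agents starting at $i$, in which each agent gains a resource that the next one loses, and along which $r$ is nonincreasing.

This sequence contains a cycle of distinct agents $j_1,\dots,j_s$, where $j_t$ gains a resource $m_t$ that $j_{t+1}$ loses (indices modulo $s$). The ratio $r$ is constant on the cycle, so (ii) gives
$$\pi_t:=\beta_{j_t}\sigma_{j_tm_t}=\beta_{j_{t+1}}\sigma_{j_{t+1}m_t}>0.$$
Starting from $\hat a$, transfer $\theta/\pi_t$ units of $m_t$ from $j_t$ to $j_{t+1}$ for every $t$, with $\theta>0$ small. Each agent $j$ on the cycle gives up utility at most $\theta/\beta_j$ and receives utility at least $\theta/\beta_j$. The distance to $a^\star$ strictly decreases, which contradicts the choice of $\hat a$. ∎

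## B Proof of Theorem 2

Fix agent $i$ and the other agents' reports. This fixes the function $C_i$. Let $u_i^\star$ and $c=c_i$ refer to her truthful report.

**(a)** By (1) and $c\le1$, the bundle $\epsilon a_i^\star$ costs at most $\epsilon$ and has utility at least $\epsilon u_i^\star$. This proves fairness.

Every report yields a bundle of cost at most $\epsilon$. If $c>\epsilon$, Lemma 2 shows that the truthful report yields the best such bundle. If $c\le\epsilon$, the truthful report yields utility $u_i^\star$, and by (2) no report yields more than $(1+\epsilon)u_i^\star$.

**(b)** The truthful utility is at least $\tau(c)u_i^\star\ge\epsilon u_i^\star$. By (1), every report yields a bundle of cost at most $\epsilon$. By (2), its utility is at most $(1+\epsilon-c)u_i^\star$. If $c\le\epsilon$, the ratio to the truthful utility is at most $1+\epsilon$. Otherwise it is at most
$$\frac{c\,(1+\epsilon-c)}{\epsilon}\le\frac{(1+\epsilon)^2}{4\epsilon}\le1+\epsilon,$$
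where the last step uses $\epsilon\ge1/3$.

**(c)** The function $G$ is nondecreasing and satisfies $1\le G(s)\le e^s$. Hence $1/G(1)\le\tau\le1$, which proves fairness. Since $g_1(1)=2/\rho\ge g_0(1)$, the value $1/G(1)$ equals the stated infimum.

Suppose that a misreport produces the PF bundle $a_i'$, with cost $c'\in[0,1]$. By linearity and (2), it yields utility
$$\tau(c')\,u_i(a_i')\le\tau(c')(1+c'-c)\,u_i^\star.$$
Put $s=1-c$, $s'=1-c'$ and $d=s-s'$. It suffices to prove that $(1+d)\,G(s')\le\rho\,G(s)$.

If $d\ge0$, then $(1+d)g_k(s')\le\rho\,g_{k+1}(s)$ for every $k$. For $k=0$, this says $d\le s$. For $k\ge1$, it is the AM–GM inequality
$$(1+d)\Big(1+\frac{s'}{k}\Big)^k\le\Big(1+\frac{s}{k+1}\Big)^{k+1}.$$
If $d<0$, then $g_k(s')\le e^{-d}g_k(s)$ and $0\le1+d\le e^d$, so $(1+d)g_k(s')\le g_k(s)$. In both cases, taking the supremum over $k$ completes the proof. ∎

## C Proof of Theorem 3

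Assume $\alpha>0$. Choose $\delta\in(0,1/(2N))$ so small that $\alpha':=\alpha(1-N\delta)\ge\delta$. For a resource $z$ and a nonempty set $Z$ of resources, define the following utilities on $[0,1]^M$:
$$s_z(y)=\min\{y_z/\delta,1\}+\frac1M\sum_{m\ne z}y_m,\qquad h_Z(y)=\frac1M\sum_{m\in Z}y_m.$$
Both belong to $\mathcal U_{\rm cap}$. Fix agent $i$, and let every agent $j\ne i$ report some $s_{z_j}$.

**Step 1: if $i$ reports $h_Z$, then $u_i^\star\ge(1-N\delta)|Z|/M$.** By (FO), every feasible $a$ satisfies $\sum_ju_j(a_j)/u_j^\star\le N$. Hence $u_j^\star\ge u_j(b)/N\ge1/(MN)$ for all $j$.

Suppose that some $j\ne i$ holds less than $\delta$ of $z_j$ in $a^\star$. Her log utility increases in that resource at rate at least $1/(2\delta)>N$. Since $N\delta<1$, either the resource is not exhausted or another agent holds more than $\delta$ of it. Such an agent has marginal value at most $1/M$, so she loses log utility at rate at most $N$ by giving some up. Both cases contradict optimality. Thus every $j\neq i$ holds at least $\delta$ of $z_j$.

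Now suppose that some $j\ne i$ holds more than $\delta$ of a resource $m\in Z$. If $m=z_j$, the excess is useless to her. If $m\ne z_j$, then $u_j^\star>1\ge u_i^\star$, and both agents have marginal value $1/M$. In both cases a small transfer to $i$ improves the objective. Finally, no part of $Z$ is left unallocated. So $i$ holds at least $1-N\delta$ of each resource in $Z$.

**Step 2: profitable imitations.** By fairness, reporting $h_Z$ yields a bundle $y$ with $\sum_{m\in Z}y_m\ge\alpha'|Z|$. Some $z\in Z$ therefore has $y_z\ge\alpha'\ge\delta$, and for this $z$,
$$s_z(y)\ge1+\frac{\alpha'|Z|-1}{M}.$$
Start with the set of all resources and repeatedly delete such a $z$. This orders the resources as $z^{(M)},\dots,z^{(1)}$, so that type $s_{z^{(k)}}$ has a report worth at least $1+(\alpha'k-1)/M$.

The truthful utility of this type is at most $1+\|f_i\|_1/M$, where $f_i$ is her truthful bundle. Put $\xi=\epsilon+1/M$. Since $\rho\le2$, the exploitability bound gives
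$$\frac{\|f_i\|_1}{M}\ge\frac12\Big(\frac{\alpha'k}{M}-\xi\Big)_+.$$

**Step 3: averaging.** Draw $z_1,\dots,z_N$ independently and uniformly, and let every agent $j$ report $s_{z_j}$. The ordering in Step 2 depends only on the other agents' reports, so the position $k$ of $z_i$ is uniform. Feasibility gives $\sum_i\|f_i\|_1\le M$. Therefore
$$\frac1N\ge\frac1{2M}\sum_{k=1}^M\Big(\frac{\alpha'k}M-\xi\Big)_+\ge\frac12\int_0^1(\alpha't-\xi)_+\,dt=\frac{(\alpha'-\xi)_+^2}{4\alpha'}.$$
Letting $\delta\to0$ proves the theorem. ∎

## D Proofs of Theorems 4 and 5

### D.1 A Layered Random Market

Fix integers $k,L\ge1$ and $\eta\in(0,1)$. Put $n_0=1$, and for $\ell=1,\dots,k$ define
$$\lambda_\ell=\lceil n_{\ell-1}/\eta\rceil,\qquad n_\ell=\lceil k\lambda_\ell^2/\eta\rceil.$$
There are $N=\sum_{\ell=1}^k\lambda_\ell$ agents, a number that does not depend on $L$. The resources form *layers* $0,\dots,k$. Layer $\ell$ consists of $n_\ell$ *pools* of $L$ resources each.

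Each agent $j$ draws a *level* $\ell_j\in\{1,\dots,k\}$ with $\Pr(\ell_j=\ell)=\lambda_\ell/N$. She also draws a uniform resource $z_{j,\ell}$ from every layer $\ell$, and $S_{j,\ell}$ denotes the pool that contains it. All draws are independent. In each proof below, her drawn resources determine utilities $u_j^0,\dots,u_j^k$.

Let $I$ be an independent uniformly random agent. For $\ell=0,\dots,k$, define
$$y^\ell=f_I\big(u_I^\ell,\ (u_j^{\ell_j})_{j\ne I}\big).$$
These bundles all arise against the same reports of the other agents. If $f$ is $\epsilon$-exploitable, then
$$u_I^\ell(y^{\ell-1})\le\rho\,u_I^\ell(y^\ell)\qquad(1\le\ell\le k).\tag{3}$$

**Lemma 3.** (a) With probability at least $1-\eta$, no two agents have both the same level $\ell$ and the same pool in layer $\ell$.

(b) Let $1\le\ell\le k$, and suppose that each pool of layer $\ell-1$ has total budget $B$. Then the expected total amount of layer $\ell-1$ in $y^\ell$ is at most $\eta B$.

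*Proof.* For (a), a union bound gives failure probability at most $\sum_\ell\lambda_\ell^2/n_\ell\le\eta$.

For (b), consider the profile $(u_j^{\ell_j})_j$. By feasibility, agent $I$ receives at most $n_{\ell-1}B/N$ of layer $\ell-1$ in expectation. Her bundle equals $y^\ell$ on the event $\ell_I=\ell$. This event has probability $\lambda_\ell/N$ and is independent of $y^\ell$. The required expectation is therefore at most $n_{\ell-1}B/\lambda_\ell\le\eta B$. ∎

Below we omit the subscript $I$ from her draws and utilities.

### D.2 Proof of Theorem 4

No mechanism is $\alpha$-fair with $\alpha>1$, by the optimality of PF. Let $\alpha\in(0,1]$, and suppose that $\alpha>\epsilon$ or $\epsilon<1/3$. We construct a market with no $\alpha$-fair, $\epsilon$-exploitable mechanism. Choose $\epsilon'>\epsilon$ such that $\epsilon'<\alpha$ or $\epsilon'<1/3$, and put $\rho'=1+\epsilon'$.

**Step 1: parameters.** Set $p_0=1$ and $t_0=\delta_0=\alpha$. For $\ell=1,2,\dots$, define
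$$p_\ell=\begin{cases}(1+\delta_{\ell-1})/2,&\delta_{\ell-1}\le\epsilon',\\0,&\delta_{\ell-1}>\epsilon',\end{cases}$$
$$V_\ell=1-p_\ell+\delta_{\ell-1},\qquad t_\ell=V_\ell/\rho',\qquad\delta_\ell=p_\ell t_\ell.$$
Stop at the first index $\ell$ with $\delta_{\ell-1}>\epsilon'$, and call it $k$.

This process stops. If $\alpha>\epsilon'$, then $k=1$. Otherwise $\epsilon'<1/3$. The function $\delta\mapsto(1+\delta)^2/(4\rho')-\delta$ is decreasing on $[0,\epsilon']$. So, as long as $\delta_{\ell-1}\le\epsilon'$,
$$\delta_\ell-\delta_{\ell-1}=\frac{(1+\delta_{\ell-1})^2}{4\rho'}-\delta_{\ell-1}\ge\frac{1-3\epsilon'}4>0.$$
All $p_\ell$ lie in $[0,1]$, all $t_\ell$ are positive, and $t_k=(1+\delta_{k-1})/\rho'>1$.

**Step 2: the market.** Put $x_0=1$ and $x_{\ell+1}=t_\ell x_\ell$. Use the layered market with this $k$, with $L=1$, and with $\eta$ to be chosen. Each resource of layer $\ell$ has budget $x_\ell$.

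The utility $u_j^\ell\in\mathcal U_{\rm tot}$ has total demand $x_\ell$. Its value is $1/x_\ell$ for the agent's *own* resource $z_{j,\ell}$. If $\ell\ge1$, its value is $V_\ell/x_\ell$ for her *fallback* resource $z_{j,\ell-1}$. All other values are zero. Suppose that $f$ is $\alpha$-fair and $\epsilon$-exploitable in this market.

For $\ell\ge1$ and any bundle $y$, we can write $u_j^\ell(y)=s+V_\ell s'$, where $s,s'\ge0$ and
$$s+s'\le1,\qquad s\le y_{z_{j,\ell}}/x_\ell,\qquad s'\le y_{z_{j,\ell-1}}/x_\ell.$$
By the definition of $V_\ell$, this utility equals $(1-p_\ell)(s+s')+p_\ell s+p_{\ell-1}t_{\ell-1}s'$. Hence
$$u_j^\ell(y)-1\le p_\ell\Big(\frac{y_{z_{j,\ell}}}{x_\ell}-1\Big)+p_{\ell-1}\frac{y_{z_{j,\ell-1}}}{x_{\ell-1}}.\tag{4}$$
For $\ell=0$, the same inequality holds without the last term.

**Step 3: the level-0 report has PF utility 1.** Assume the event of Lemma 3(a), and consider the profile that defines $y^0$. Every resource is the own resource of at most one agent.

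Let $T$ be the smallest set of agents that contains $I$ and every agent whose fallback is owned by a member of $T$. Let $R$ be the set of resources owned by members of $T$. Members of $T$ value only resources in $R$, and the other agents value none of them. The PF program therefore splits, with $(T,R)$ as one part.

Let $\ell(m)$ be the layer of resource $m$. Summing (4) over $T$ shows that every feasible allocation satisfies
$$\sum_{j\in T}\log u_j(a_j)\le\sum_{j\in T}\big(u_j(a_j)-1\big)\le\sum_{m\in R}p_{\ell(m)}\Big(\frac{\sum_{j\in T}a_{jm}}{b_m}-1\Big)\le0.$$
Giving each member her own resource gives each of them utility $1$ and attains this bound. Hence $u_I^\star=1$, and fairness implies $y^0_{z_0}\ge\alpha=x_1$.

**Step 4: propagation.** Let $E_\ell$ be the event $y^\ell_{z_\ell}\ge x_{\ell+1}$. Step 3 shows that $\Pr(E_0)\ge1-\eta$.

Let $1\le\ell\le k$. On $E_{\ell-1}$, the bundle $y^{\ell-1}$ contains enough of the fallback to fill the whole demand of $u^\ell$. Thus $u^\ell(y^{\ell-1})\ge V_\ell$, and (3) gives
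$$\frac{y^\ell_{z_\ell}}{x_\ell}+V_\ell\frac{y^\ell_{z_{\ell-1}}}{x_\ell}\ge u^\ell(y^\ell)\ge\frac{V_\ell}\rho.$$
If $E_\ell$ fails, the first term is less than $t_\ell=V_\ell/\rho'$. With $\theta=1/\rho-1/\rho'>0$, we then have
$$y^\ell_{z_{\ell-1}}>\theta x_\ell=\theta t_{\ell-1}x_{\ell-1}.$$
By Lemma 3(b) and Markov's inequality, $\Pr(E_{\ell-1}\setminus E_\ell)\le\eta/(\theta t_{\ell-1})$. Consequently,
$$\Pr(E_k)\ge1-\eta\Big(1+\sum_{\ell=0}^{k-1}\frac1{\theta t_\ell}\Big).$$
The quantities $k$, $\theta$ and $t_\ell$ do not depend on $\eta$, so this probability is positive for small $\eta$. But $E_k$ requires at least $x_{k+1}=t_kx_k>x_k$ units of a resource whose budget is $x_k$. This is a contradiction. ∎

### D.3 Proof of Theorem 5

Suppose that $\alpha$-fair, $\epsilon$-exploitable mechanisms on $\mathcal U_{\rm lin}$ exist in all markets. Use the layered market with unit budgets and $L>\max\{k,N\}$.

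Let $e_z$ be the unit vector of resource $z$, and let $\mathbf 1_S$ be the indicator vector of pool $S$. For each agent $j$, put $\pi_j^{-1}=\phi_j^0=0$ and define
$$\pi_j^\ell=\Big(1-\frac\ell k\Big)\frac{\mathbf 1_{S_{j,\ell}}}L,\qquad\phi_j^{\ell+1}=\Big(1+\frac1k\Big)\phi_j^\ell+\frac1k\Big(1-\frac\ell k\Big)e_{z_{j,\ell}}.$$
By induction, $\|\phi_j^\ell\|_1=\ell/k$. Let $u_j^\ell$ be the linear utility with value vector $\phi_j^\ell+\pi_j^\ell+\pi_j^{\ell-1}$. Finally, set
$$Q_\ell=\mathbb E\big[(\phi^\ell+\pi^\ell)^\top y^\ell\big].$$

**Step 1: a lower bound on $Q_0$.** Call a resource *marked* if some agent drew it. With probability at least $1-\eta-(k+1)N^2/L$, the event of Lemma 3(a) holds and no resource is drawn twice. Assume both, and consider the profile that defines $y^0$. Write $v_{jm}$ for its values.

For an agent $j$ who reports level $\ell$, let $R_j$ consist of $z_{j,0},\dots,z_{j,\ell-1}$ and the unmarked resources of $S_{j,\ell}$. These sets are disjoint, and $j$ values $R_j$ at least $\theta:=1-N/L$.

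Moreover, no agent values a resource of $R_j$ more than $j$ does. Indeed, an agent values any layer-$r$ resource that she did not draw at most $(1-r/k)/L$. Agent $j$ attains this bound on the unmarked part of $S_{j,\ell}$, and for $r<\ell$ she values $z_{j,r}$ at least $(1-r/k)/k$.

Put $p_m=\max_jv_{jm}/u_j^\star$. By (FO), every resource with $p_m>0$ is fully allocated in $a^\star$ to agents who attain this maximum. Thus $p^\top a_j^\star=1$ for all $j$.

Suppose that $T=\{j:u_j^\star<\theta\}$ is nonempty. If $j\in T$, $m\in R_j$ and $v_{jm}>0$, then every $l\notin T$ has $v_{lm}/u_l^\star<v_{jm}/u_j^\star$. So $m$ goes entirely to members of $T$. It follows that
$$|T|=\sum_{j\in T}p^\top a_j^\star\ge\sum_{j\in T}\sum_{m\in R_j}\frac{v_{jm}}{u_j^\star}\ge\sum_{j\in T}\frac\theta{u_j^\star}>|T|,$$
which is impossible. Hence $u_I^\star\ge\theta$, and fairness gives
$$Q_0\ge\alpha\Big(1-\frac NL\Big)\Big(1-\eta-\frac{(k+1)N^2}L\Big).\tag{5}$$

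**Step 2: propagation.** Let $0\le\ell<k$. The vectors $\phi^\ell$, $\pi^\ell$ and $y^\ell$ depend on $z_\ell$ only through its pool $S_\ell$. Averaging over $z_\ell\in S_\ell$ gives
$$\mathbb E\big[(1-\ell/k)\,y^\ell_{z_\ell}\big]=\mathbb E\big[(\pi^\ell)^\top y^\ell\big].$$
Therefore
$$\mathbb E\,u^{\ell+1}(y^\ell)\ge\mathbb E\big[(\phi^{\ell+1}+\pi^\ell)^\top y^\ell\big]=\Big(1+\frac1k\Big)Q_\ell.$$
On the other hand, Lemma 3(b) with $B=L$ gives
$$\mathbb E\,u^{\ell+1}(y^{\ell+1})=Q_{\ell+1}+\mathbb E\big[(\pi^\ell)^\top y^{\ell+1}\big]\le Q_{\ell+1}+\eta.$$
Put $\gamma=\rho k/(k+1)$. By (3), we obtain $Q_\ell\le\gamma\,(Q_{\ell+1}+\eta)$.

Since $\pi^k=0$ and $\|\phi^k\|_1=1$, feasibility gives $Q_k\le1$. Hence
$$Q_0\le\gamma^k+\eta\sum_{\ell=1}^k\gamma^\ell.$$
Combine this with (5), let $L\to\infty$, and then let $\eta\to0$. This yields $\alpha\le\gamma^k$. ∎
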